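# Neighbourhood Models Closed under Marginalisation, Conditioning and Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighbourhood model replaces a probability measure by a ball around it, determined by a distorting function. We consider distorting functions that are defined on all finite spaces, for strictly positive centres, and whose balls are closed and convex. We find all those whose balls, of every radius, are preserved by three operations: marginalisation (with the same radius), conditioning by regular extension, and fixing the law of an independent component. No formula, smoothness or additivity is assumed. Up to a monotone change of radius, the solutions are the log-ratios of the power means of orders $\alpha\in[1,\infty]$ and $\beta\in[-\infty,1]$ of the likelihood ratio, with the Kullback-Leibler divergence as the limit case $\alpha=\beta=1$. They form a square whose other corners are the linear vacuous, pari-mutuel and constant odds ratio models. In particular, the Kullback-Leibler model is closed under conditioning, contrary to a published claim. We also determine which positive definite $f$-divergences with finite generator, and which regular separable Bregman divergences, are closed under conditioning.

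**Keywords:** distortion model, credal set, regular extension, Kullback-Leibler divergence, Rényi divergence, power mean

## 1. Introduction

A simple way of making an inference robust is to carry it out for all the probability measures close to a reference measure $P_0$. The resulting credal set is described by a centre and a radius. This description remains useful only if the operations performed on the model return a model of the same kind.

Montes, Miranda and Destercke [10, 11] placed the linear vacuous (LV), pari-mutuel (PMM), constant odds ratio (COR) and total variation (TV) models in a common framework, in which all four are closed under conditioning. Marginalisation and products were examined in [5]. Montes [9] added the Euclidean and Kullback-Leibler (KL) models. He concluded that neither is closed under conditioning, and left open their behaviour under marginalisation and independence.

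These studies test one distorting function at a time. Here we ask which distorting functions can pass the tests at all. Our main result, Theorem 4, concerns distorting functions defined on all finite spaces and having closed convex balls. It shows that closure under marginalisation, conditioning and independence, as defined in Section 2.2, forces the balls to be either KL balls or the sets

$$\big\{P \;\big|\; M_\alpha(P/P_0)\le c\,M_\beta(P/P_0)\big\},\qquad -\infty\le\beta\le 1\le\alpha\le\infty,$$

where $M_t$ is the power mean of order $t$ under $P_0$. The parameters fill a square, and its corners are four classical models:

| | $\beta=1$ | $\beta=-\infty$ |
|---|---|---|
| $\alpha=1$ | Kullback-Leibler | linear vacuous |
| $\alpha=\infty$ | pari-mutuel | constant odds ratio |

The closest characterisations that we know impose different requirements. Wasserman [16] singled out the density ratio classes by invariance under marginalisation and Bayesian updating. Eichberger, Grant and Lefort [6] studied stability under updating within Choquet models. For divergences, Rényi [13] assumed additivity and a mean value property. Trésor, van de Laar and de Vries [14] use a locality axiom that leads to $f$-divergences, and Cruz, Calmon and Yu [4] characterise the $f$-divergences that tensorise. Ratios of two norms appear as entropies in Ghosh and Basu [8].

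Mu, Pomatto, Strack and Tamuz [12] proved that additive divergences which satisfy data processing and a finiteness condition are mixtures of Rényi divergences. Their large-sample theorem is the one deep result that we use. Our main new step is to show that conditioning reduces this infinite-dimensional class to two parameters.

Section 2 fixes the notation, Section 3 studies the models of the square, and Section 4 proves that there are no others. Section 5 drops the independence requirement and treats $f$-divergences and separable Bregman divergences. Section 6 concludes.

## 2. Preliminaries

All possibility spaces are finite. We write $\mathbb P(\mathcal X)$ for the probability measures on $\mathcal X$ and $\mathbb P^*(\mathcal X)$ for the strictly positive ones. Given $P$ and a centre $P_0\in\mathbb P^*(\mathcal X)$, the likelihood ratio is $Z=P/P_0$.

### 2.1. Distortion Models

A *distorting function* assigns a value $d(P,P_0)\in[0,\infty]$ to every $\mathcal X$, $P\in\mathbb P(\mathcal X)$ and $P_0\in\mathbb P^*(\mathcal X)$, in such a way that $d(P_0,P_0)=0$ and the balls

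$$B_d^\delta(P_0)=\{P\in\mathbb P(\mathcal X)\mid d(P,P_0)\le\delta\},\qquad \delta\in[0,\infty],$$

are credal sets, that is, closed and convex. With $P_\varepsilon=(1-\varepsilon)P+\varepsilon P_0$, these two properties give

$$d(P_\varepsilon,P_0)\uparrow d(P,P_0)\quad\text{as }\varepsilon\downarrow0. \tag{1}$$

Each ball is therefore the closure of its strictly positive part. Unlike [9], we allow balls that reach the boundary of the simplex.

### 2.2. Processing a Distortion Model

For a ball $\mathcal M$ and a non-empty event $A$, let $\mathcal M|A$ be the closure of $\{P(\cdot|A)\mid P\in\mathcal M,\ P(A)>0\}$. This is the credal set of the regular extension [15]. It is also the closure of the convex set obtained by conditioning only the strictly positive members of $\mathcal M$.

The following properties are required for all spaces, centres and radii.

**Ax.M (Marginalisation).** For every surjection $\pi:\mathcal X\to\mathcal Y$, the image of $B_d^\delta(P_0)$ is $B_d^\delta(\pi P_0)$.

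**Ax.C (Conditioning).** For every $A\neq\emptyset$, the set $B_d^\delta(P_0)|A$ is a ball centred at $P_0(\cdot|A)$.

**Ax.I (Independence).** For all $Q,Q_0\in\mathbb P^*(\mathcal Y)$, the set $\{P\mid P\otimes Q\in B_d^\delta(P_0\otimes Q_0)\}$ is empty or a ball centred at $P_0$.

The set in Ax.I is what the joint model says about one variable once we learn that the other is independent of it and has law $Q$. We do not ask that the strong product of two balls be a ball. In Ax.C and Ax.I the new radius may depend on all the data.

### 2.3. Pairs and Profiles

A *pair* is $x=(P,P_0)$ with both measures strictly positive. It is *trivial* if $P=P_0$. Products $x\otimes y$ and powers $x^n$ are taken componentwise.

For $p\in(0,1)$ and $\sigma\in\mathbb R$, let $x^{p,\sigma}$ be the pair on $\mathcal X\cup\{*\}$ with centre $(pP_0,1-p)$ and first component proportional to $(pP,(1-p)e^\sigma)$. As $\sigma$ varies, this component runs over all strictly positive measures whose conditional on $\mathcal X$ is $P$.

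A *profile* is a triple $\xi=(\mu,\ell,h)$, where $\mu$ is a probability measure on a compact interval $[\ell,h]$. The endpoints need not belong to the support of $\mu$. Put

$$K(t)=\log\int e^{tr}\mu(dr),\qquad \Lambda(t)=\frac{K(t)}t,\qquad J(t)=\frac{\Lambda(t)-\Lambda(1)}{t-1},$$

extended by continuity to all real $t$. Set $\Lambda(-\infty)=\ell$ and $\Lambda(\infty)=h$. With $\kappa(t)=\max\{t,1-t\}$, define

$$R_\xi(t)=\kappa(t)J(t),\qquad R_\xi(\infty)=h-\Lambda(1),\qquad R_\xi(-\infty)=\Lambda(1)-\ell .$$

Translating the profile does not change $R_\xi$.

The profile of a pair $x$ consists of the law of $\log Z$ under $P_0$, its minimum and its maximum. Every finitely supported profile with atoms at $\ell$ and $h$ arises in this way, up to translation.

For a pair, $R_x(t)$ is the Rényi divergence of order $t$ of $P$ from $P_0$ when $t\ge1/2$, and that of order $1-t$ of $P_0$ from $P$ when $t\le1/2$. Hence $R_x$ is continuous on $[-\infty,\infty]$, takes values in $[0,h-\ell]$, and is strictly positive unless $x$ is trivial. Moreover, $R_{x\otimes y}=R_x+R_y$.

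**Theorem 1** ([12, Thm. 1], with Blackwell's theorem [2]). *If two pairs satisfy $R_x>R_y$ on all of $[-\infty,\infty]$, then for every large $n$ one stochastic matrix maps the two measures of $x^n$ to the corresponding measures of $y^n$.*

The strict inequalities at $\pm\infty$ give the genericity condition of [12].

Up to translation, the profile of $x^{p,\sigma}$ is

$$\xi^{p,\sigma}=\big(p\mu+(1-p)\Delta_\sigma,\ \min\{\ell,\sigma\},\ \max\{h,\sigma\}\big),$$

where $\Delta_\sigma$ is a point mass. We use this notation for any profile, and mark the associated functions with a superscript $\sigma$. Define

$$\theta(t)=\frac{pe^{K(t)}}{pe^{K(t)}+(1-p)e^{t\sigma}},\qquad \Theta(t)=\frac{\theta(t)-\theta(1)}{t-1},\qquad\Theta(1)=\theta'(1).$$

Then $\theta(t)$ is a strictly increasing function of $K(t)-t\sigma$, and for real $t$

$$\partial_\sigma\Lambda^\sigma(t)=1-\theta(t),\qquad \partial_\sigma J^\sigma(t)=-\Theta(t). \tag{2}$$

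## 3. Distortion Models Induced by Ratios of Power Means

### 3.1. Definition and First Properties

Let $M_t(Z)=P_0(Z^t)^{1/t}$, where $P_0(\cdot)$ denotes expectation. For $t=-\infty,0,\infty$ this means the minimum, the geometric mean and the maximum. If $t\le0$ and $Z$ vanishes somewhere, then $M_t(Z)=0$. For $(\alpha,\beta)\in[1,\infty]\times[-\infty,1]$ define

$$d_{\alpha,\beta}(P,P_0)=\log\frac{M_\alpha(Z)}{M_\beta(Z)}\quad(\alpha>\beta),\qquad d_{1,1}(P,P_0)=P_0(Z\log Z).$$

On pairs, $d_{\alpha,\beta}=\Lambda(\alpha)-\Lambda(\beta)$ and $d_{1,1}=J(1)$. Thus the KL divergence is the limit of $d_{\alpha,\beta}/(\alpha-\beta)$ at $(1,1)$.

Since $M_1(Z)=1$, the balls at the other three corners are

$$\{P\ge e^{-\delta}P_0\},\qquad\{P\le e^{\delta}P_0\},\qquad\{\max Z\le e^\delta\min Z\}.$$

These are the LV, PMM and COR models. The two sides through the KL corner consist of Rényi balls. They include $\chi^2$ at $(2,1)$, Hellinger at $(1,1/2)$ and reverse KL at $(1,0)$.

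**Proposition 2.** *Each $d_{\alpha,\beta}$ is a distorting function satisfying Ax.M and Ax.I.*

*Proof.* The means are continuous, $M_\alpha$ is convex and $M_\beta$ is concave. The KL divergence is continuous and convex in $P$. Hence the balls are credal sets.

Marginalisation replaces $Z$ by a conditional expectation, so by Jensen's inequality it does not increase $d_{\alpha,\beta}$. Conversely, any $Q\in\mathbb P(\mathcal Y)$ is the image of the measure with likelihood ratio $(Q/\pi P_0)\circ\pi$, which has the same divergence. This proves Ax.M. Finally, $d_{\alpha,\beta}$ is additive on products, which gives Ax.I. ∎

### 3.2. Conditioning

Put $\tau=\alpha\beta/(\alpha-\beta)$ for finite $\alpha>\beta$. Put $\tau=\beta$ if only $\alpha$ is infinite, $\tau=-\alpha$ if only $\beta$ is infinite, and $\tau=1$ for KL. Define

$$F_p(s)=-\frac1\tau\log\big(1-p+pe^{-\tau s}\big),$$

with $F_p(s)=ps$ when $\tau=0$, and $F_p(s)=s$ for the COR model.

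**Theorem 3.** *Each $d_{\alpha,\beta}$ satisfies Ax.C. If $p=P_0(A)\in(0,1)$, the ball of radius $\delta$ is conditioned into the ball of radius $\delta^*=\sup\{s\ge0\mid F_p(s)\le\delta\}$.*

*Proof.* By Ax.M we may merge $A^c$ into one point. As $F_p$ is continuous and strictly increasing, it suffices to show that every pair $x$ with $d_{\alpha,\beta}(x)=s$ satisfies

$$\min_\sigma d_{\alpha,\beta}(x^{p,\sigma})=F_p(s).$$

Let $\alpha>\beta$ be finite. By (2), the derivative in $\sigma$ is $\theta(\beta)-\theta(\alpha)$, which has the sign of $(\alpha-\beta)\sigma-K(\alpha)+K(\beta)$. At the minimiser, therefore,

$$\alpha\sigma-K(\alpha)=\beta\sigma-K(\beta)=\tau s.$$

For $\beta\ne0$ the minimum is $s+(1/\alpha-1/\beta)\log(p+(1-p)e^{\tau s})=F_p(s)$. For $\beta=0$ we have $\sigma=\Lambda(\alpha)$, and the minimum is $\Lambda(\alpha)-p\Lambda(0)-(1-p)\sigma=ps$.

If only $\alpha$ is infinite, (2) places the minimum at $\sigma=h$. If only $\beta$ is infinite, it places it at $\sigma=\ell$. Substitution gives $F_p(s)$ in both cases. For COR, the minimum is $s$ and is attained on $[\ell,h]$.

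For KL, the derivative $-\theta'(1)$ has the sign of $\sigma-K'(1)$. At $\sigma=K'(1)$ we have $(K^\sigma)'(1)=\sigma$, so the minimum is $\sigma-K^\sigma(1)=-\log(1-p+pe^{-s})$. ∎

**Example 1.** A KL ball is conditioned into the KL ball of radius

$$\delta^*=-\log\frac{e^{-\delta}-1+p}{p}$$

if $e^{-\delta}>1-p$, and into the vacuous model otherwise. This special case also follows directly from the chain rule for relative entropy.

For the data of [9, Ex. 4], namely $\delta=0.1$ and $p=3/4$, we get $\delta^*\approx0.1357$. That example finds two incompatible radii, $0.1548$ and $0.1708$, because it applies the conditioning formula for 2-monotone lower probabilities. The formula conditions the credal set determined by the restriction to events, which is strictly larger than the ball.

The same issue affects [9, Ex. 2]. Around the uniform measure on $n$ points, the Euclidean distance $d_E$ satisfies $M_2(Z)^2=1+nd_E^2$. Euclidean balls with a uniform centre are thus balls of $d_{2,1}$, and the conditional model in that example is the Euclidean ball of radius $4/\sqrt{663}$. Proposition 13 shows that closure does fail for other centres. ♦

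## 4. Characterisation of the Models

**Theorem 4.** *A distorting function $d$ satisfies Ax.M, Ax.C and Ax.I if and only if*

$$d=\psi\circ d_{\alpha,\beta}$$

*for some $(\alpha,\beta)\in[1,\infty]\times[-\infty,1]$ and some non-decreasing, left-continuous $\psi:[0,\infty]\to[0,\infty]$ with $\psi(0)=0$, where either*

1. *$\psi$ is strictly increasing; or*
2. *$(\alpha,\beta)=(\infty,-\infty)$ and, for some finite $\rho\ge0$, $\psi$ is strictly increasing on $[0,\rho]$ and constant on $(\rho,\infty]$.*

*In the first case $(\alpha,\beta)$ is unique.*

In the first case $d$ and $d_{\alpha,\beta}$ have the same balls. The second case is the COR model with its large balls replaced by the vacuous model.

We first translate the axioms into statements about the order that $d$ induces on pairs. The argument then depends on whether this order has a greatest element.

### 4.1. The Order Induced by a Distorting Function

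**Lemma 5.** *Assume Ax.M. If $T$ is a stochastic matrix and $P_0T$ is strictly positive, then $d(PT,P_0T)\le d(P,P_0)$ for every $P\in\mathbb P(\mathcal X)$.*

*Proof.* Ax.M covers surjective maps. Any stochastic matrix is a function of its input and of an independent finite random variable. So, with $\delta=d(P,P_0)$, it suffices to prove that $P\otimes Q_0\in B^\delta_d(P_0\otimes Q_0)$ for every $Q_0\in\mathbb P^*(\mathcal Y)$.

Let $U$ be uniform on $N$ points. By Ax.M, the ball $B_d^\delta(P_0\otimes U)$ contains a measure with first marginal $P$, and it is invariant under permutations of the $N$ points. Averaging over these permutations shows that it contains $P\otimes U$.

Partition $[0,1)$ into $N$ equal intervals, and also into intervals with lengths given by $Q_0$. Let $W$ be the measure that lengths define on the common refinement. By Ax.M, $P\otimes U$ lifts to a member of $B_d^\delta(P_0\otimes W)$. The image of this lift on $\mathcal X\times\mathcal Y$ lies in $B_d^\delta(P_0\otimes Q_0)$ and differs from $P\otimes Q_0$ by at most $2/N$ in each coordinate. Since that ball is closed, we conclude by letting $N\to\infty$. ∎

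In particular, $d(x\otimes y)\ge d(x)$. Also, multiplying $x$ by a trivial pair changes neither $d(x)$ nor $d(x^{p,\sigma})$, because there are stochastic matrices in both directions. We can therefore give any two pairs a common centre, the product of their centres.

**Lemma 6.** *Assume Ax.M and Ax.I. If $d(x)\le d(y)$, then $d(x\otimes z)\le d(y\otimes z)$ for every pair $z$.*

*Proof.* Give $x$ and $y$ a common centre, and apply Ax.I with $(Q,Q_0)=z$ and $\delta=d(y\otimes z)$. The resulting ball contains the first component of $y$, hence also that of $x$. ∎

**Lemma 7.** *Assume Ax.M and Ax.C. Suppose that $d=\psi\circ D$ on pairs, with $\psi$ strictly increasing and $D$ continuous in $P$. Put $C(x)=\inf_\sigma D(x^{1/2,\sigma})$. Then*

$$D(x)<D(y)\ \Longrightarrow\ C(x)\le C(y). \tag{3}$$

*Proof.* We may take $x=(P,P_0)$ and $y=(P',P_0)$ on the same space $\mathcal X$. Fix $\sigma$ and put $\delta=d(y^{1/2,\sigma})$. Let $S$ be the set of conditionals on $\mathcal X$ of the strictly positive members of $B_d^\delta\big((P_0/2,1/2)\big)$.

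By Ax.C, the closure of $S$ is a ball around $P_0$ containing $P'$. By continuity of $D$, the point $P$ is interior to this ball. A convex set and its closure have the same interior, so $P\in S$. Thus $D(x^{1/2,\sigma'})\le D(y^{1/2,\sigma})$ for some $\sigma'$. Now take the infimum over $\sigma$. ∎

### 4.2. Reduction to Mixtures of Rényi Divergences

A *mixture* is a function $D(x)=\int R_x\,dm$, where $m$ is a non-zero finite measure on $[-\infty,\infty]$. It is additive and continuous in $P$, and its range on pairs is $[0,\infty)$. Each $d_{\alpha,\beta}$ is a mixture. Its measure has support $\{\alpha,\beta\}\setminus\{1\}$, or $\{1\}$ in the case of KL.

**Lemma 8.** *Let $D$ be a mixture such that $D(x)<D(y)$ implies $d(x)\le d(y)$. Then $d=\psi\circ D$ on pairs, with $\psi$ non-decreasing, left-continuous and $\psi(0)=0$.*

*Proof.* Let $x=(P,P_0)$ be non-trivial and put $x_\varepsilon=(P_\varepsilon,P_0)$. For each $t$, the value $R_x(t)$ is a strictly increasing function of a convex function of $P$ whose unique minimiser is $P_0$. Hence $D(x_\varepsilon)<D(x)$.

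If $D(x)\le D(y)$, it follows that $d(x_\varepsilon)\le d(y)$, and (1) gives $d(x)\le d(y)$. For trivial $x$ this inequality is obvious. So $\psi$ exists and is non-decreasing. Left-continuity follows from (1) and $D(x_\varepsilon)\uparrow D(x)$. ∎

Call a pair *maximal* if it maximises $d$ among all pairs on all spaces. The next result is an ordinal version of [12, Thm. 2]. Its separation argument is standard for ordered monoids; compare [7].

**Proposition 9.** *Assume Ax.M and Ax.I, and that no pair is maximal. Then $d=\psi\circ D$ on pairs, for a mixture $D$ and a strictly increasing, left-continuous $\psi$.*

*Proof.* We first show that $R_x>R_y$ on $[-\infty,\infty]$ implies $d(x)>d(y)$. Suppose instead that $d(x)\le d(y)$. Take a non-trivial pair $u$ and, by compactness, an integer $k$ with $kR_x>kR_y+R_u$. By Theorem 1 and Lemmas 5 and 6, for large $n$ the pair $v=y^{kn}$ satisfies

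$$d(v\otimes u^n)\le d(x^{kn})\le d(v).$$

Iterating with Lemma 6 gives $d(u^{nj})\le d(v\otimes u^{nj})\le d(v)$ for all $j$. Any pair $z$ has $R_z<njR_u$ for large $j$. Theorem 1 then gives $d(z)\le d(z^i)\le d(u^{nji})\le d(v)$ for large $i$. So $v$ is maximal, a contradiction.

Consequently the set $\Gamma=\{R_x-R_y\mid d(x)\le d(y)\}$ contains no strictly positive function. By Lemma 6 it is closed under addition. Its convex hull contains no strictly positive function either, since the coefficients of such a combination could be made rational and then scaled to integers.

The strictly positive functions form an open convex cone in $C([-\infty,\infty])$. The Hahn-Banach and Riesz theorems therefore give a probability measure $m$ with $\int g\,dm\le0$ for all $g\in\Gamma$. For the associated mixture, $D(x)<D(y)$ implies $d(x)<d(y)$. Apply Lemma 8. ∎

### 4.3. The Effect of Conditioning

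We shall use the following fact about linear functionals $L\neq0$ and $L'$ on a real vector space:

$$\text{if } L(v)>0 \text{ implies } L'(v)\ge0,\text{ then } L'=\lambda L\text{ for some }\lambda\ge0. \tag{4}$$

To see this, take $L(v_0)>0$ and $L(v)=0$. Applying the hypothesis to $\pm v+\varepsilon v_0$ and letting $\varepsilon\downarrow0$ gives $L'(v)=0$.

**Proposition 10.** *A mixture satisfying (3) is a positive multiple of some $d_{\alpha,\beta}$.*

*Proof.* Put $a=m(\{\infty\})$, $b=m(\{-\infty\})$ and $w(dt)=\kappa(t)m(dt)$ on $\mathbb R$. Throughout the proof, $p=1/2$.

*Step 1: passing to profiles.* For any profile define

$$D(\xi)=\int J\,dw+a\big(h-\Lambda(1)\big)+b\big(\Lambda(1)-\ell\big),\qquad C(\xi)=\min_{\sigma\in[\ell,h]}D(\xi^{1/2,\sigma}).$$

For the profile of a pair, this agrees with the earlier definition of $C$. Indeed, $\ell\le K'\le h$, so $\theta$ is non-increasing in $t$ when $\sigma\ge h$ and non-decreasing when $\sigma\le\ell$. By (2), every value of $R_{\xi^{1/2,\sigma}}$, including those at $\pm\infty$, is then non-decreasing in $\sigma$ on $[h,\infty)$ and non-increasing on $(-\infty,\ell]$.

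Every $\mu$ on $[\ell,h]$ is a weak limit of finitely supported measures $\mu_k$ on $[\ell,h]$ with atoms at both endpoints. The corresponding functions $R$ converge pointwise and are bounded by $h-\ell$. The same holds for $(\mu_k+\Delta_{\sigma_k})/2$ whenever $\sigma_k$ converges in $[\ell,h]$. By dominated convergence and compactness, both $D$ and $C$ converge. Hence (3) holds for all profiles.

*Step 2: first variations.* Fix $\xi=(\mu,-1,2)$, with $\mu$ uniform on $[0,1]$. Then $K$ is strictly convex and $0<K'<1$. Let $\sigma\in[\ell,h]=[-1,2]$ attain $C(\xi)$.

Consider the vector space of directions

$$v=(\varphi,\dot\ell,\dot h,\dot\sigma)\in C_c^\infty(0,1)\times\mathbb R^3,$$

subject to $\dot\sigma=\dot\ell$ if $\sigma=\ell$, and to $\dot\sigma=\dot h$ if $\sigma=h$. For small $\varepsilon$ put

$$\xi_\varepsilon=\big((1+\varepsilon(\varphi''+\varphi'))\mu,\ \ell+\varepsilon\dot\ell,\ h+\varepsilon\dot h\big),\qquad\sigma_\varepsilon=\sigma+\varepsilon\dot\sigma.$$

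Then $\xi_\varepsilon$ is a profile and $\sigma_\varepsilon$ lies between its endpoints.

Let $\eta(t)=\int_0^1e^{tr-K(t)}\varphi(r)\,dr$. Integration by parts gives

$$K_\varepsilon(t)=K(t)+\log\big(1+\varepsilon t(t-1)\eta(t)\big),\qquad |t(t-1)\eta(t)|\le\|\varphi''+\varphi'\|_\infty.$$

So $\Lambda(1)$ is unchanged, and the derivative of $J(t)$ at $\varepsilon=0$ is $\eta(t)$. For fixed $\sigma$, the same formula holds for $K^\sigma$ with $\theta\eta$ in place of $\eta$.

The functions $\kappa\eta$ and $\kappa\Theta$ are bounded on $\mathbb R$, the latter locally uniformly in $\sigma$. We may therefore differentiate under the integral. By (2), the derivatives at $\varepsilon=0$ of $D(\xi_\varepsilon)$ and $D(\xi_\varepsilon^{1/2,\sigma_\varepsilon})$ are

$$L(v)=\int\eta\,dw+a\dot h-b\dot\ell,$$

$$L'(v)=\int\theta\eta\,dw+a\dot h-b\dot\ell-\dot\sigma\Big(\int\Theta\,dw+(a-b)(1-\theta(1))\Big).$$

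If $L(v)>0$, then (3) gives, for small $\varepsilon>0$,

$$D(\xi_\varepsilon^{1/2,\sigma_\varepsilon})\ge C(\xi_\varepsilon)\ge C(\xi)=D(\xi^{1/2,\sigma}).$$

Thus $L'(v)\ge0$. Since $m\ne0$ we have $L\ne0$, and (4) yields $L'=\lambda L$.

*Step 3: three consequences.* The directions $(\varphi,0,0,0)$ and Fubini's theorem give

$$\int(\theta(t)-\lambda)\,e^{tr-K(t)}\,w(dt)=0\qquad(0<r<1).$$

The integral converges absolutely and locally uniformly, because $e^{-K(t)}=t/(e^t-1)$. By uniqueness of the two-sided Laplace transform and continuity of $\theta$,

$$\operatorname{supp}w\subseteq E:=\{t\in\mathbb R\mid\theta(t)=\lambda\}. \tag{5}$$

The directions $(0,0,1,0)$ and $(0,1,0,0)$, when admissible, give

$$\sigma<h\ \Rightarrow\ a(1-\lambda)=0,\qquad\sigma>\ell\ \Rightarrow\ b(1-\lambda)=0. \tag{6}$$

The direction $(0,1,1,1)$ is always admissible and gives

$$\int\Theta\,dw=(a-b)\big(\theta(1)-\lambda\big). \tag{7}$$

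*Step 4: identifying $m$.* If $m$ is concentrated at one point $t$, then $D$ is a multiple of $d_{t,1}$ or $d_{1,t}$. Assume from now on that the support of $m$ has at least two points.

If $w=0$, then $a,b>0$, and (6) gives $\lambda=1$. Since $\theta(1)<1$, (7) gives $a=b$. Thus $D=a\,d_{\infty,-\infty}$.

Let $w\ne0$. Then $0<\lambda<1$ by (5). The set $E$ is a level set of the strictly convex function $K(t)-t\sigma$, so it has at most two points. By (6), $a>0$ forces $\sigma=h$ and $b>0$ forces $\sigma=\ell$. Hence $ab=0$. If $a+b>0$, then $K'-\sigma$ never vanishes and $E$ is a single point.

It follows that $m$ has exactly two support points and that $\operatorname{supp}w=E$. Moreover, $\theta'\neq0$ on $E$. When $E$ has two points, this holds because neither is the minimiser of $K(t)-t\sigma$.

If $1\in E$, then (7) would read $w(\{1\})\theta'(1)=0$, which is impossible. So $\theta(1)\ne\lambda$. On $E$ we have $\Theta(t)=(\lambda-\theta(1))/(t-1)$, and (7) says that the signed measure

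$$\gamma(dt)=\frac{w(dt)}{t-1}+a\Delta_\infty-b\Delta_{-\infty}$$

has total mass zero. It has two atoms, is positive above $1$ and is negative below $1$. Hence $\gamma=c(\Delta_\alpha-\Delta_\beta)$ with $c>0$ and $\beta<1<\alpha$, and

$$D=\int\big(\Lambda(t)-\Lambda(1)\big)\,\gamma(dt)=c\,d_{\alpha,\beta}.\qquad∎$$

A mixture $D$, known on pairs, determines the functional $L$ of Step 2. In turn, $L$ determines $a$, $b$ and, by the Laplace argument of Step 3, $w$. So the measure $m$ of a mixture is unique.

### 4.4. Distorting Functions with a Maximal Pair

Write $H=d_{\infty,-\infty}$.

**Proposition 11.** *Assume Ax.M, Ax.C and Ax.I, and that some pair is maximal. Then $d=\psi\circ H$ on pairs, with $\psi$ as in the second case of Theorem 4.*

*Proof.* Let $v=(P,P_0)$ be a maximal pair on $\mathcal X$, and put $\Omega=d(v)$.

*Step 1: every $v^{p,\sigma}$ is maximal.* Otherwise there is $\delta<\Omega$ for which

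$$G=\{p\in(0,1)\mid d(v^{p,\sigma})\le\delta\text{ for some }\sigma\}$$

is non-empty. Let $p_0=\sup G$ and take $p\in G$. After multiplying $v$ by a trivial pair, we may suppose that some point $\omega$ has arbitrarily small mass under $P_0$.

By Ax.C, $B_d^\delta\big((pP_0,1-p)\big)|\mathcal X$ is a ball containing $P$. Its radius is at least $\Omega$, so by (1) it is all of $\mathbb P(\mathcal X)$. By compactness, $B_d^\delta\big((pP_0,1-p)\big)$ contains a measure vanishing on $\mathcal X\setminus\{\omega\}$. Marginalising to this event and its complement gives

$$d\big((0,1),(q,1-q)\big)\le\delta,\qquad q=p\big(1-P_0(\{\omega\})\big).$$

Such values of $q$ come arbitrarily close to $p_0$.

If a pair $(Q,Q_0)$ has likelihood ratio at most $1/(1-q)$, then $Q_0=qQ'+(1-q)Q$ for some probability measure $Q'$. Lemma 5, applied to the matrix with rows $Q'$ and $Q$, gives $d(Q,Q_0)\le\delta$. So every pair whose largest likelihood ratio is below $1/(1-p_0)$ has $d\le\delta$.

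If $p_0=1$, this includes $v$, a contradiction. If $p_0<1$, let $e^\sigma$ be the largest likelihood ratio of $v$. The largest likelihood ratio of $v^{p,\sigma}$ is $1/(1-p+pe^{-\sigma})$, which is below $1/(1-p_0)$ for some $p>p_0$. This contradicts the definition of $p_0$.

*Step 2: every pair $x=(Q,Q_0)$ with $H(x)>H(v)$ is maximal.* Let $Q/Q_0$ attain its minimum at $\omega_-$ and its maximum at $\omega_+$. Choose $t>0$ such that all values of $tP/P_0$ lie between these extremes. For each $\omega\in\mathcal X$ we can then write

$$\big(tP(\omega),P_0(\omega)\big)=c_\omega^-\big(Q(\omega_-),Q_0(\omega_-)\big)+c_\omega^+\big(Q(\omega_+),Q_0(\omega_+)\big)$$

with $c_\omega^\pm\ge0$. For small $p$, send $\omega_\pm$ to $\omega$ with probability $pc_\omega^\pm$, and send all remaining mass to $*$. This stochastic matrix maps $x$ to some $v^{p,\sigma}$. By Step 1 and Lemma 5, $x$ is maximal.

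*Step 3.* Let $\rho$ be the infimum of $H$ over maximal pairs. Pairs with $H>\rho$ are maximal, and pairs with $H<\rho$ are not.

Suppose that $H(y)<H(x)$. If $H(y)\ge\rho$, then $x$ is maximal and $d(y)\le d(x)$. If $H(y)<\rho$, choose a pair $z$ with

$$H(y)+H(z)<\rho<H(x)+H(z).$$

Then $d(y\otimes z)<d(x\otimes z)$, and Lemma 6 gives $d(y)<d(x)$. Lemma 8 now yields $\psi$ with the stated properties. ∎

### 4.5. Proof of Theorem 4

Assume the three axioms. If no pair is maximal, Proposition 9, Lemma 7 and Proposition 10 give the first case on pairs. Otherwise Proposition 11 gives the second. Put $\psi(\infty)=\lim_{s\to\infty}\psi(s)$. Applying (1) to both $d$ and $d_{\alpha,\beta}$ extends the identity to every $P\in\mathbb P(\mathcal X)$.

Conversely, the ball of $\psi\circ d_{\alpha,\beta}$ of radius $\delta$ is the ball of $d_{\alpha,\beta}$ of radius $\max\{s\mid\psi(s)\le\delta\}$. So Ax.M holds. In the first case every ball of $d_{\alpha,\beta}$ occurs, and Proposition 2 and Theorem 3 give Ax.I and Ax.C. In the second case the balls are the whole simplex and the COR balls with radii in $[0,\rho)$ or in $[0,\rho]$. The operations in Ax.C and Ax.I preserve the whole simplex and do not increase a COR radius, so both axioms hold.

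For uniqueness, suppose that two functions $d_{\alpha,\beta}$ order the pairs in the same way. Both are additive with range $[0,\infty)$, so they are related by an increasing additive map and are proportional. Their measures $m$ then have the same support, which determines $(\alpha,\beta)$. ∎

## 5. Comparison with Other Distortion Models

We now ask for closure under conditioning alone, within the two usual classes of divergences that contain KL. Amari [1] studied the intersection of these classes.

### 5.1. Models Induced by $f$-Divergences

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0)=f(0+)$. Define $d_f(P,P_0)=P_0(f(Z))$. We assume that $f$ is not affine on any neighbourhood of $1$, which means that $d_f$ is positive definite. As in Proposition 2, $d_f$ satisfies Ax.M.

**Theorem 12.** *Such a $d_f$ satisfies Ax.C if and only if one of the following holds.*

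*(a) It is a power divergence [3]: $f''(z)=cz^{k-2}$ for some $c>0$ and $k\in\mathbb R$.*

*(b) There are constants $c_-,c_+$ such that, wherever $f$ is differentiable,*

$$f'_-(1)+c_-(z-1)\le zf'(z)\le f'_+(1)+c_+(z-1).$$

*In case (b), the conditional radius is $\delta/P_0(A)$.*

*Proof.* Here $\mu$ denotes the law of $Z$, so it has mean one. The likelihood ratio of $x^{p,\sigma}$ is $tZ$ on $\mathcal X$ and $s=(1-pt)/(1-p)$ at $*$, where $t$ ranges over $(0,1/p)$. Its divergence is the convex function

$$G_\mu(t)=p\int f(tz)\,\mu(dz)+(1-p)f(s),$$

with one-sided derivatives

$$G'_{\mu,\pm}(t)=p\Big(\int zf'_\pm(tz)\,\mu(dz)-f'_\mp(s)\Big). \tag{8}$$

Condition (b) holds exactly when $t=1$ minimises $G_\mu$ for every finitely supported $\mu$. In one direction, take one-sided limits in (b) and integrate. In the other, put $g(z)=zf'_-(z)-f'_+(1)$. For laws on two points $z_1<1<z_2$, the inequality $G'_{\mu,-}(1)\le0$ reads

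$$\frac{g(z_2)}{z_2-1}\le\frac{g(z_1)}{z_1-1}.$$

Any constant separating these two families of quotients serves as $c_+$. The constant $c_-$ is obtained in the same way.

*Sufficiency.* Under (b), $\min G_\mu=p\,d_f(x)$, which gives Ax.C with radius $\delta/p$. Under (a), $d_f$ is a continuous, strictly increasing function of $d_{k,1}$ or $d_{1,k}$, and Theorem 3 applies.

*Necessity.* Assume that Ax.C holds and (b) fails, and take $p=1/2$. Lemma 7 gives (3) for finitely supported laws, with $D(\mu)=\int f\,d\mu$ and $C(\mu)=\inf G_\mu$. For laws on a compact interval $I\subset(0,\infty)$, (8) shows that the infimum may be restricted to $s/t\in I$. So $D$ and $C$ are weakly continuous there, and (3) extends to all laws on $I$ with mean one.

Since (b) fails, there are a finitely supported $\mu_0$ and $t_0\ne1$ such that $G_{\mu_0}$ strictly decreases as $t$ moves from $1$ to $t_0$. Fix $t$ strictly between them, and put $\mu_1=\Delta_1$. Then

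$$G_{\mu_0}(t_0)<G_{\mu_0}(t),\qquad G_{\mu_1}(1)<G_{\mu_1}(t).$$

Take any $I$ whose interior contains the support of $\mu_0$. Replace $\mu_0$ and $\mu_1$ by nearby laws with mean one and continuous positive densities on $I$, keeping both inequalities. The two right derivatives at $t$ have opposite signs. Since (8) is affine in $\mu$, some convex combination $\mu$ has $G'_{\mu,+}(t)=0$. Thus $t$ minimises $G_\mu$.

Perturb $\mu$ by $\varepsilon\varphi''(z)\,dz$, with $\varphi$ smooth and supported inside $I$. This preserves mass and mean. As in Proposition 10, (3) gives

$$\int f(z)\varphi''(z)\,dz>0\ \Longrightarrow\ \int f(tz)\varphi''(z)\,dz\ge0.$$

By (4), $f(tz)-\lambda f(z)$ is affine on $I$. Since $f$ is not affine near $1$, the constant $\lambda$ does not depend on $I$. The difference is therefore affine on $(0,\infty)$, and $\lambda>0$.

The values of $t$ with this property form a multiplicative group containing an interval, so every $t>0$ has it. Each dilation thus multiplies the non-zero measure $f''$ by a constant. This constant is continuous and multiplicative in $t$, so it equals $t^{k-1}$ for some $k$. Then $z^{1-k}f''$ is dilation invariant, hence a multiple of $dz/z$. This is (a). ∎

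If $f$ is differentiable at $1$, then (b) forces $c_-=c_+$ and reduces to the case $k=0$ of (a). Among such divergences only the power divergences satisfy Ax.C. The Jeffreys and Jensen-Shannon divergences, for instance, do not.

With a kink at $1$, (b) describes an infinite-dimensional convex cone. It contains TV and all the generators

$$(z-1)^++\frac{1-r}{r}(r-z)^+,\qquad 0<r<1,$$

for which we may take $c_-=c_+=1$.

### 5.2. Models Induced by Bregman Divergences

For $P=(p_i)$ and $P_0=(q_i)$, consider the separable Bregman divergence

$$d(P,P_0)=\sum_i\big(\Phi(p_i)-\Phi(q_i)-\Phi'(q_i)(p_i-q_i)\big),$$

with $\Phi(0)=\Phi(0+)$. We call it *regular* if $\Phi\in C^2((0,1])$ and $\Phi''>0$. The squared Euclidean distance and the KL divergence are both of this form.

**Proposition 13.** *A regular separable Bregman divergence satisfies Ax.C if and only if it is a multiple of the KL divergence.*

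*Proof.* Sufficiency is Theorem 3. For necessity put $g=\Phi''$, and consider the centre $(uQ,1-u)$, with $Q=(q_1,\dots,q_n)$ and $0<u<1$. As $\delta\downarrow0$, the balls around it, rescaled by $(2\delta)^{-1/2}$, converge to the ellipsoid

$$\sum_i g(uq_i)(u\varepsilon_i+rq_i)^2+g(1-u)r^2\le1.$$

Here $r$ is the variation of the mass of the first $n$ points, and $\varepsilon$ is the variation of the conditional measure on them, so that $\sum\varepsilon_i=0$.

The rescaled conditional sets converge to the projection of this ellipsoid, which is obtained by minimising over $r$. Under Ax.C they are rescaled balls shrinking to $Q$. Hence, for some $\lambda>0$,

$$\sum_i g(uq_i)\varepsilon_i^2-\frac1N\Big(\sum_iv_i\varepsilon_i\Big)^2=\lambda\sum_ig(q_i)\varepsilon_i^2\quad\text{whenever }\sum_i\varepsilon_i=0, \tag{9}$$

where $v_i=q_ig(uq_i)$ and $N=\sum_iq_i^2g(uq_i)+g(1-u)$.

Take $Q=(q,q',q,q')$ and polarise (9) on $(1,-1,0,0)$ and $(0,0,1,-1)$. This gives $v_1=v_2$. So $zg(z)$ agrees at any two points with sum below $1/2$, and is constant on $(0,1/2)$.

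Now take $u<1/2$ and any $Q$ on three points. The $v_i$ are equal, so (9) says that a diagonal form vanishes on the plane $\sum\varepsilon_i=0$. All its coefficients are then zero, and $q_ig(q_i)$ does not depend on $i$. Thus $zg(z)$ is constant on $(0,1)$. ∎

In particular, the conclusion of [9] that the Euclidean model is not closed under conditioning is correct, although a non-uniform centre is needed to show it.

### 5.3. Practical Properties of the Models

**Corollary 14.** *Among the models $d_{\alpha,\beta}$, only LV, PMM and COR have balls that are always polytopes. Only LV and PMM have lower previsions that are always 2-monotone on gambles.*

*Proof.* Along a segment of positive likelihood ratios, $M_\alpha$ is strictly convex for $1<\alpha<\infty$, $M_\beta$ is strictly concave for $-\infty<\beta<1$, and KL is strictly convex. Outside the three corners, every boundary point of a small ball is therefore extreme. On three or more points there are infinitely many of them, which excludes 2-monotonicity. The three corners give polytopes, and LV and PMM are 2-monotone while COR is not [10, 11]. ∎

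**Example 2.** None of the three axioms can be omitted from Theorem 4.

- The TV model satisfies Ax.M and Ax.C. Its balls are polytopes different from those of LV, PMM and COR, so it fails Ax.I.
- The Jeffreys divergence satisfies Ax.M and, being additive, Ax.I. It fails Ax.C by Theorem 12.
- The function $\log\max Z-|\mathcal X|^{-1}\sum_\omega\log Z(\omega)$ is additive, so it satisfies Ax.I. Its minimum over the extensions of a measure on $A$ is attained by making $Z$ equal to $\max_AZ$ outside $A$. This gives Ax.C with $\delta^*=\delta|\mathcal X|/|A|$. Splitting a point can change its value, so by Lemma 5 it fails Ax.M. ♦

## 6. Conclusions

For distorting functions defined on all finite spaces and having closed convex balls, Ax.M, Ax.C and Ax.I reduce the choice of a model to the choice of two exponents, up to a monotone change of radius. The KL model satisfies all three axioms. This corrects one conclusion of [9] and answers its questions on marginalisation and, in the sense of Ax.I, on independence. If 2-monotonicity on gambles is also required, the only models of the square that remain are LV and PMM.

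Our proof uses the axioms for all radii and on spaces of every size. We do not know which further models appear if the axioms are imposed only for balls contained in $\mathbb P^*(\mathcal X)$, or if marginalisation may change the radius.
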